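\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\allowdisplaybreaks

\begin{document}
\title{Dimension-Free Certification of Positivity and Partial Monotonicity in Smooth Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Before an Artificial Neural Network (ANN) is used in a regulated task, one may have to prove that it is monotonic in some of its inputs. The LipVor algorithm of Polo-Molina, Alfaya and Portela does so with finitely many evaluations of a partial derivative. On a ball of radius $R$ in $\R^n$, their bound on the number of evaluations is $(1+2\lambda)^n$, where $\lambda=\hat LR/\varepsilon$, $\hat L$ is their Lipschitz estimate and $\varepsilon$ is the tolerance. This paper removes the dimension from the bound. With the same $\lambda$, we prove that $2\exp(48\lambda^2+16\lambda^4)$ evaluations suffice for every input dimension, width and depth, and that $2\exp(48\lambda^2)$ suffice for one hidden layer. To this end, the ball certified around each point is enlarged by a convex set built from the weights. On convex domains, a deterministic algorithm attains these bounds in total time $e^{O(\lambda^4)}$, respectively $e^{O(\lambda^2)}$, times a fixed polynomial in the size of the network. Under the Gap Exponential Time Hypothesis, both exponents are optimal up to constant factors, already for tanh networks with two hidden layers and one hidden layer, respectively.
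\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{rtificial} Neural Networks (ANNs) are candidates for tasks, such as credit scoring, in which a prediction must respond in a prescribed direction to certain inputs. An unconstrained network need not respect this requirement, even if its training data do. It therefore has to be checked on the whole input domain. For piecewise linear activations this can be done by mixed integer programming \cite{Liu}. For smooth activations, it suffices to prove that a partial derivative is positive.

Polo-Molina, Alfaya and Portela \cite{LipVor} introduced the LipVor algorithm for this purpose. Its input is an $L$-Lipschitz function $f$ on a compact set $\Omega\subset\R^n$ and a tolerance $\varepsilon>0$. It \emph{concludes} by proving that $f>0$ on $\Omega$ or by returning a counter-example, that is, a point $p\in\Omega$ with $f(p)<\varepsilon$. Their main result \cite[Thm.~II.3]{LipVor} bounds the number $N$ of steps, each of which evaluates one new point, by
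\begin{equation}\label{eq:old}
N\le \frac{\Vol(\bar\Omega)}{\Vol\left(B\left(0,\frac{\varepsilon}{2L}\right)\right)},\qquad \bar\Omega=\Omega+B\left(0,\tfrac{\varepsilon}{2L}\right).
\end{equation}
They apply it to a partial derivative of an ANN, using an estimate $L=\hat L$ made of the spectral norms of the weights \cite[Thm.~III.2]{LipVor}. The bound is exponential in $n$, and they leave high dimensions for future work.

For a general Lipschitz black box, exponential growth is unavoidable \cite{Nesterov}. The sharpest results for that model, stated for certified optimization, replace the volume in Eq.~\eqref{eq:old} by an integral that depends on the function. They are due to Hansen, Jaumard and Lu \cite{HJL} for $n=1$ and to Bachoc, Cesari and Gerchinovitz \cite{BCG} in general, and Zhao \cite{Zhao} recently removed a logarithmic gap from the lower bound. These bounds are also exponential in $n$.

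Other work uses the structure of the network. Curvature and Taylor estimates tighten the local bounds for smooth activations \cite{Singla,Entesari}, and stepwise envelopes of a network can be optimized in polynomial time when $n$ is fixed \cite{Li}. On the negative side, deciding monotonicity exactly is intractable \cite{Wurm}, and ReLU verification is W[1]-hard with respect to $n$ \cite{Froese}. We know of no earlier complete certification method for deep smooth networks whose number of evaluations is bounded independently of the dimension and the architecture.

This paper gives such a method, for the networks and the estimate $\hat L$ of \cite{LipVor}. Let $\Omega$ lie in a ball of radius $R$ and put $\lambda=\hat LR/\varepsilon$. For the ball itself, Eq.~\eqref{eq:old} reads $N\le(1+2\lambda)^n$. Our main result, Theorem~\ref{thm:main}, retains Eq.~\eqref{eq:old} and adds the bounds
\begin{equation}\label{eq:new}
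\begin{aligned}
N&\le 2\exp(48\lambda^2+16\lambda^4)&&\text{for every }n,\\
N&\le 2\left(130\lambda/n^{1/4}\right)^n&&\text{for }n\le\lambda^4.
\end{aligned}
\end{equation}
On convex domains, the entire computation is polynomial in these bounds and in the size of the network. Certification is therefore fixed-parameter tractable in $\lambda$ alone. Theorem~\ref{thm:lower} shows that, under standard complexity assumptions, no algorithm improves on the fourth power.

The reason is that the gradients of $f$ are, up to scale, means of distributions that all have small relative entropy with respect to one explicit distribution. The latter is obtained by backpropagating random signs in place of the slopes of the activations.

Several of our tools are borrowed. Eldan \cite{Eldan} studied functions whose set of gradients has low complexity. Vardi, Shamir and Srebro \cite{Vardi} showed that smoothness and spectral norms give width-free sample complexity for one hidden layer. Bounding a multilinear form by randomizing its arguments at the price of a relative entropy is the PAC-Bayesian method \cite{Catoni,Zhivotovskiy}, which was applied to generalization of networks in \cite{Neyshabur}. Our packing argument is Talagrand's proof \cite[Sec.~3.3]{LT} of the dual Sudakov inequality \cite{PTJ}. Our algorithm combines a perceptron step \cite{Novikoff} with the greedy form of Maurey's lemma \cite{Pisier}, closely related to kernel herding \cite{Herding}. Small covers have also been used to optimize bilinear forms and polynomials \cite{Barman,BH,Bernasconi}. What we add is the depth-free entropy estimate, the deterministic construction of a certificate from it, and the matching lower bounds.

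Section~\ref{sec:pos} treats positivity of a Lipschitz function, and Section~\ref{sec:ann} derives the main theorem for ANNs. Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:comp} discusses the model of computation, Section~\ref{sec:cases} works out the bounds for balls and cubes, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Positivity Certification: Enlarged Neighborhoods}\label{sec:pos}

Throughout, vectors carry the Euclidean norm and matrices the spectral norm. The ball $B(q,\rho)$ is closed, and logarithms are natural. For distributions on a finite set, $\KL(\nu\|\mu)=\E_\nu\log(d\nu/d\mu)$. Jensen's inequality applied to $Z-\log(d\nu/d\mu)$ gives the Donsker--Varadhan bound
\begin{equation}\label{eq:dv}
\E_\nu Z\le \KL(\nu\|\mu)+\log\E_\mu e^{Z}.
\end{equation}

\subsection{Local Positivity Certification}

A Lipschitz constant limits how fast a function varies. The next definition also measures the set of directions in which it varies.

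\begin{definition}\label{def:guide}
Let $f$ be $L$-Lipschitz on $X\subset\R^n$, with $L>0$. Let $\mu$ be a finitely supported distribution on $B(0,1)$ that is invariant under $v\mapsto-v$. We call $\mu$ an \emph{$H$-guide} for $f$ on $X$ if, for all $x,y\in X$, some distribution $\nu$ with $\KL(\nu\|\mu)\le H$ satisfies
\begin{equation}\label{eq:guide}
f(y)-f(x)\le 2L\,\E_{v\sim\nu}\ip{v}{y-x}.
\end{equation}
\end{definition}

When $f(y)\le f(x)$, the choice $\nu=\mu$ works. Every $L$-Lipschitz function has a guide with $H=\log(2\cdot3^n)$. Indeed, a maximal $1$-separated subset $V$ of the unit sphere has at most $3^n$ points, and each unit vector has inner product at least $1/2$ with one of them. One then takes $\mu$ uniform on $V\cup-V$ and $\nu$ a point mass. For ANNs we will find guides whose $H$ does not depend on $n$.

Given an $H$-guide and a tolerance $\varepsilon$, set
\begin{equation}\label{eq:param}
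\begin{gathered}
\tau=\frac{\varepsilon}{2L},\qquad \theta=\frac{2(H+2)}{\tau},\qquad \Phi(h)=\E_{\mu}e^{\theta\ip{v}{h}},\\
C=\{h\in\R^n\mid \Phi(h)<e^{H+4}\}.
\end{gathered}
\end{equation}
The set $C$ is an open, convex and symmetric neighborhood of the origin.

\begin{proposition}\label{prop:local}
If $p\in X$ and $f(p)\ge\varepsilon$, then $f>0$ on $X\cap(p+C)$.
\end{proposition}
\begin{proof}
For $x$ in this set, Eqs.~\eqref{eq:guide} and \eqref{eq:dv} give
\[
\frac{\theta}{2L}\bigl(f(p)-f(x)\bigr)\le H+\log\Phi(p-x)<2H+4=\theta\tau .
\]
Hence $f(x)>f(p)-\varepsilon\ge0$.
\end{proof}

\subsection{Global Positivity Certification in a Compact Domain}\label{sub:global}

Let $f$ be $L$-Lipschitz on a nonempty compact set $\Omega$. Cover $\Omega$ by balls $B(q_j,\rho)$, $1\le j\le Q$, with $\rho>0$. The principal case is $Q=1$. Suppose that $f$ has an $H$-guide $\mu_j$ on each $X_j=\Omega\cap B(q_j,\rho)$. Define $\Phi_j$ and $C_j$ by Eq.~\eqref{eq:param}, and put
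\begin{equation}\label{eq:u}
u=(H+2)\frac{\rho^2}{\tau^2}=4(H+2)\left(\frac{L\rho}{\varepsilon}\right)^2 .
\end{equation}
An evaluation $f(p)\ge\varepsilon$ now certifies positivity on
\[
\mathcal U(p)=\Bigl\{x\in\Omega \Bigm| \norm{x-p}<\tfrac{f(p)}{L}\Bigr\}\cup\!\bigcup_{j:\,p\in X_j}\!\bigl(X_j\cap(p+C_j)\bigr).
\]
The first set is the ball used in \cite{LipVor}. The others come from Proposition~\ref{prop:local}.

The \emph{enlarged LipVor iteration} repeatedly evaluates $f$ at an arbitrary point of $\Omega$ outside the sets $\mathcal U(p)$ obtained so far. It stops when it meets a value below $\varepsilon$ or when $\Omega$ is covered. Its answer is correct in both cases.

\begin{theorem}\label{thm:iter}
The enlarged LipVor iteration concludes after $N$ evaluations, where $N$ satisfies both Eq.~\eqref{eq:old} and
\[
N\le 2Qe^{4u}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:iter}, compares Gaussian measures where \cite{LipVor} compares volumes.

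\subsection{The Certification Algorithm}

Like Eq.~\eqref{eq:old}, Theorem~\ref{thm:iter} does not account for the cost of finding an uncovered point. On a convex domain this search can be avoided, because we can construct a set of points whose neighborhoods are known in advance to cover $\Omega$.

Assume that $\Omega$ is convex. Euclidean projection onto $\Omega$ does not increase the distance to any point of $\Omega$, so the centers $q_j$ can be chosen in $\Omega$. Let $\Pi_j$ be the projection onto $\Omega$ followed by the projection onto $B(q_j,\rho)$. The second map moves points toward $q_j$, so $\Pi_j$ takes values in $X_j$. Moreover,
\begin{equation}\label{eq:proj}
\norm{\Pi_j(z)-x}\le\norm{z-x}\qquad(z\in\R^n,\ x\in X_j).
\end{equation}
A guide may have a very large support. The algorithm only needs a distribution $\tilde\mu_j$ on $B(0,1)$, given as a weighted list, such that
\begin{equation}\label{eq:list}
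\bigl|\E_{\tilde\mu_j}e^{\theta\ip{v}{h}}-\Phi_j(h)\bigr|\le1\qquad\text{whenever }\norm h\le2\rho .
\end{equation}

Starting from $q_j$, Algorithm~\ref{alg:main} moves each current point along each listed direction. It then compresses the resulting distribution to $m$ points by the greedy procedure of Lemma~\ref{lem:compress}, which nearly preserves all averages of a Gaussian kernel.

\begin{algorithm}[!htbp]
\caption{Certification on a convex domain}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $f$, $L$, $\varepsilon$, $H$, $\rho$, centers $q_j\in\Omega$ and lists $\tilde\mu_j$.
\STATE \textbf{Output:} ``positive'' or a counter-example.
\STATE Set $c=(H+2)/\tau^2$, $T=\lceil u\rceil$ and $m=\lceil e^{2u}\rceil$.
\FOR{$j=1,\dots,Q$}
\STATE Let $Y_0$ be the list whose only entry is $q_j$.
\FOR{$t=0,\dots,T-1$}
\STATE Evaluate $f$ on $Y_t$. If some $f(y)<\varepsilon$, \textbf{return} $y$.
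\STATE Form the law of $\Pi_j(y-\tau v)$, where $y$ is uniform on $Y_t$ and $v\sim\tilde\mu_j$ is independent of $y$.
\STATE Compress it to a list $Y_{t+1}$ of $m$ points, using Lemma~\ref{lem:compress} with the kernel $e^{-c\norm{x-y}^2}$.
\ENDFOR
\ENDFOR
\STATE \textbf{Return} ``positive''.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\Omega$ be convex and let the lists $\tilde\mu_j$ satisfy Eq.~\eqref{eq:list}, with at most $k$ entries each. Then Algorithm~\ref{alg:main} concludes correctly. It uses at most $Qe^{3u}$ evaluations of $f$ and $Qe^{O(u)}(k+n)^{O(1)}$ further operations.
\end{theorem}

Operations are counted as explained in Section~\ref{sec:comp}. Appendix~\ref{app:alg} contains the proof.

\section{Certification of Partial Monotonicity for ANNs}\label{sec:ann}

\subsection{Partial Monotonicity of an ANN}

Consider a feedforward network $g:\R^n\to\R$ given by
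\[
o^0=x,\quad z^l=W^lo^{l-1}+b^l,\quad o^l=\varphi^l(z^l),\quad g=o^K,
\]
for $1\le l\le K$. Layer $l$ has $n_l$ neurons, with $n_K=1$, and $|g|$ denotes the number of weights and biases. The activations act coordinatewise and satisfy
\begin{equation}\label{eq:act}
|(\varphi^l)'|\le1,\qquad (\varphi^l)'\text{ is $a_l$-Lipschitz}.
\end{equation}
These are the properties used in the proof of \cite[Thm.~III.2]{LipVor}. They hold with $a_l\le1$ for tanh, sigmoid and softplus, and with $a_l=0$ for a linear layer.

Fix an input $r$ and let $f=\partial g/\partial x_r$. A proof that $f>0$ certifies increasing monotonicity in this input. Decreasing monotonicity is handled by changing the sign of $g$, and several inputs are handled one at a time. Define
\begin{equation}\label{eq:const}
\begin{gathered}
P_l=\prod_{i=1}^{l}\norm{W^i},\qquad G=\norm{W^1e_r}\prod_{i=2}^K\norm{W^i},\\
A=\sum_{l=1}^Ka_lP_l,\qquad \hat L=GA .
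\end{gathered}
\end{equation}
Unrolling the recursion in \cite[Thm.~III.2]{LipVor}, with the weights that leave the $r^{th}$ input, gives exactly $\hat L$.

We assume $\hat L>0$, since otherwise $f$ is constant. The chain rule gives $|f|\le G$, so we also assume $\varepsilon\le G$, since otherwise every point is a counter-example.

\subsection{Entropy Estimate for the Partial Derivative of an ANN}

Write $\sigma^l(x)=(\varphi^l)'(z^l(x))\in[-1,1]^{n_l}$ for the vector of slopes in layer $l$. For $d=(d^1,\dots,d^K)$ with $d^l\in[-1,1]^{n_l}$, let
\[
M(d)=\frac{1}{P_K}(W^1)^{\top}\diag(d^1)\cdots(W^K)^{\top}\diag(d^K)\in\R^n .
\]
This is the normalized result of backpropagation with the slopes replaced by $d$. It is linear in each $d^l$, and $\norm{M(d)}\le1$. Put
\[
\pi_l=\frac{a_lP_l}{A},\qquad t_l=\frac{2}{2+\pi_l},
\]
so that $\sum_l\pi_l=1$. For $q\in\R^n$, let $\mu_q$ be the law of $M(S)$, where $S$ is drawn as follows.
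\begin{enumerate}
\item Choose a layer $l$ with probability $\pi_l$.
\item Given $l$, draw independent signs $S^j_i\in\{-1,1\}$, one for each neuron. The mean of $S^j_i$ is $0$ if $j=l$ and $t_j\sigma^j_i(q)$ if $j\ne l$.
\end{enumerate}

\begin{theorem}\label{thm:guide}
The function $f$ is $\hat L$-Lipschitz. With $L=\hat L$, the distribution $\mu_q$ is an $H$-guide for $f$ on $B(q,\rho)$, where
\[
H=1+A^2\rho^2 .
\]
If only one $a_l$ is nonzero, one can take $H=1$. In both cases, a list satisfying Eq.~\eqref{eq:list} can be computed deterministically with $e^{O(u)}|g|^{O(1)}$ operations.
\end{theorem}

The factors $t_j$ keep the signs away from being deterministic, which controls the relative entropy. Their product exceeds $1/2$ at any depth, which is why $K$ does not appear. The proof is in Appendix~\ref{app:guide}.

\subsection{A Dimension-Free Bound}

\begin{theorem}[Main theorem]\label{thm:main}
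Let $g$ satisfy Eq.~\eqref{eq:act}, let $f=\partial g/\partial x_r$, and let $\Omega$ be a nonempty compact subset of a ball of radius $R>0$. Put $\lambda=\hat LR/\varepsilon$. Put $\kappa=0$ if only one $a_l$ is nonzero and $\kappa=AR$ otherwise, so that $\kappa\le\lambda\varepsilon/G\le\lambda$. Define
\begin{gather*}
\chi=\max\left\{1,\ \frac{10\lambda}{\sqrt n},\ \frac{3\sqrt{\lambda\kappa}}{n^{1/4}}\right\},\\
N^*=2\min\left\{e^{16\lambda^2(3+\kappa^2)},\ (13\chi)^n\right\}.
\end{gather*}
For an explicit choice of balls and guides, the following hold.
\begin{enumerate}
\item The enlarged LipVor iteration concludes after at most $N^*$ evaluations. It also satisfies Eq.~\eqref{eq:old} with $L=\hat L$.
\item If $\Omega$ is convex, Algorithm~\ref{alg:main} concludes after at most $N^*$ evaluations. Including the construction of its input, it uses $(N^*|g|)^{O(1)}$ operations, with an absolute constant in the exponent.
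\end{enumerate}
\end{theorem}

\begin{proof}
We use the guides of Theorem~\ref{thm:guide} with one of two covers. The first consists of a single ball of radius $R$. For this cover $Q=1$ and $4u=16\lambda^2(3+\kappa^2)$.

For the second, let $\rho=R/\chi$. Take the cubes of a grid of side $2\rho/\sqrt n$ that meet the given ball, and their circumscribed balls, which have radius $\rho$. These cubes lie in a ball of radius $3R$. As the unit ball has volume at most $(2\pi e/n)^{n/2}$,
\[
Q\le\left(\tfrac32\sqrt{2\pi e}\,\chi\right)^n\le(6.5\chi)^n .
\]
The squared distance from the center of the given ball to a cube is a sum over coordinates. The cubes can therefore be listed coordinate by coordinate, at polynomial cost for each. Here $H=1+\kappa^2/\chi^2$, so
\[
4u=\frac{48\lambda^2}{\chi^2}+\frac{16\lambda^2\kappa^2}{\chi^4}\le\left(\frac{48}{100}+\frac{16}{81}\right)n<n\log2 .
\]

Thus one of the two covers has $2Qe^{4u}\le N^*$. If $\Omega$ is convex, we project the centers onto $\Omega$ before forming the guides, and the balls still cover $\Omega$. Theorems~\ref{thm:iter}, \ref{thm:alg} and \ref{thm:guide} now give both statements.
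\end{proof}

Eq.~\eqref{eq:new} follows from $\kappa\le\lambda$. For one hidden layer and a linear output, $\kappa=0$ and $N^*\le2e^{48\lambda^2}$.

\section{Extension: Optimality of the Exponents}\label{sec:lower}

The running time in Theorem~\ref{thm:main} rises from $e^{O(\lambda^2)}|g|^{O(1)}$ to $e^{O(\lambda^4)}|g|^{O(1)}$ when a second hidden layer is added, and it does not rise further. This section shows that the jump is a feature of the problem.

The Exponential Time Hypothesis (ETH) \cite{IPZ} asserts that, for some $c>0$, no deterministic algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$. Gap-ETH \cite{DinurGap,MR} asserts the same for distinguishing satisfiable formulas with $O(n)$ clauses from those in which every assignment violates some fixed positive fraction of the clauses.

\begin{theorem}\label{thm:lower}
Consider tanh networks with rational weights and biases and a linear output, on a unit cube of circumradius $R$. Under Gap-ETH, no deterministic algorithm concludes for all such networks in time polynomial in the input length multiplied by
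\begin{enumerate}
\item $2^{o(\lambda^4)}$, if two hidden layers are allowed;
\item $2^{o(\lambda^2)}$, if there is one hidden layer.
\end{enumerate}
Under ETH, the same holds for $2^{O(\lambda^{4-\eta})}$ and $2^{O(\lambda^{2-\eta})}$, respectively, for every $\eta>0$.
\end{theorem}

The algorithm may inspect the weights in any way, so the theorem is not limited to covering methods. It is proved in Appendix~\ref{app:lower}.

\section{Computational Implementation Details}\label{sec:comp}

An operation is an arithmetic step on real numbers, a comparison, a square root, an exponential, an evaluation of an activation or its derivative, or a Euclidean projection onto $\Omega$. Such projections are elementary for boxes, balls and simplices. The norms in Eq.~\eqref{eq:const} are taken as given, as they are needed for $\hat L$. The proofs remain valid if these norms are replaced by upper bounds.

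For the instances of Theorem~\ref{thm:lower}, the bounds $e^{O(\lambda^4)}$ and $e^{O(\lambda^2)}$ also hold for bit operations, up to a polynomial in the input length. Take $Q=1$, let $q$ be the center of the cube, and make the following changes.
\begin{enumerate}
\item Replace $R$ and the norms by rational upper bounds within a factor $1+1/K$. This multiplies $\lambda$ by a bounded factor.
\item In each nonlinear layer, replace $\sigma^j(q)$ by a rational vector of $[-1,1]^{n_j}$ within distance $\pi_jA\rho$. The proof in Appendix~\ref{app:guide} then gives $H=1+4A^2\rho^2$, and still $H=1$ for one hidden layer.
\item Compute the scores in Lemma~\ref{lem:compress} to within $\Lambda/2$ and select the smallest. Its true score is at most $\Lambda$, which is all that the lemma requires.
\item Build the points for the tolerance $\varepsilon/2$, evaluate $f$ to within $\varepsilon/4$, and compare the result with $3\varepsilon/4$.
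\end{enumerate}
All listed directions have a common denominator of polynomial length, and $\Pi_1$ only clips coordinates. Hence all the points have polynomial length as well. Theorems~\ref{thm:main} and \ref{thm:lower} therefore match in the same model.

\section{Case Studies}\label{sec:cases}

We compare the bounds analytically on two standard domains.

\subsection{Case Study: Inputs of Bounded Norm}

Let $\Omega$ be a ball of radius $R$. Since $f\le G$, each ball certified by the original LipVor has radius $f(p)/\hat L\le1/A$. By volume, every certificate made of such balls has at least $(AR)^n$ points. When $AR>1$, no rule for selecting the points can avoid exponential growth in $n$.

Theorem~\ref{thm:main} instead gives a certificate with at most $2\exp(48\lambda^2+16\lambda^4)$ points. It is found in polynomial time whenever $\lambda^4=O(\log|g|)$. In the range $n\le\lambda^4$, the ratio of the bound in Eq.~\eqref{eq:new} to that in Eq.~\eqref{eq:old} is at most $2(65/n^{1/4})^n$.

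\subsection{Case Study: Min-Max Scaled Inputs}

For $\Omega=[0,a]^n$, the explicit bound given in \cite{LipVor} is
\[
N\le\left(\frac{2(a\hat L+\varepsilon)}{\sqrt\pi\,\varepsilon}\right)^n\Gamma\left(\frac n2+1\right).
\]
Suppose that $\varepsilon\le10G/\sqrt n$, or that only one layer is nonlinear. Divide $\Omega$ into $Q=\lceil5a\hat L/\varepsilon\rceil^n$ equal cubes. Each lies in a concentric ball of radius $\rho=\varepsilon\sqrt n/(10\hat L)$. Theorem~\ref{thm:guide} gives $H\le2$, so $4u\le0.64n<n\log 2$. By Theorems~\ref{thm:iter} and \ref{thm:alg},
\[
N\le2\left(2+\frac{10a\hat L}{\varepsilon}\right)^n .
\]
Thus, for every network and all sufficiently small $\varepsilon$, the factor $\Gamma(n/2+1)$ is replaced by a simple exponential.

\section{Conclusions}\label{sec:concl}

The ratio $\lambda=\hat LR/\varepsilon$ that governs LipVor bounds the number of evaluations needed for certification on its own, whatever the dimension, width and depth of the network. Under Gap-ETH, the best possible running time on cubes is $e^{\Theta(\lambda^2)}$ for one hidden layer and $e^{\Theta(\lambda^4)}$ in general, up to polynomial factors.

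The gains are asymptotic. We have not optimized the constants or run experiments, and we claim no speed-up on the low-dimensional examples of \cite{LipVor}. It remains to determine the optimal bound when $n$ is much smaller than $\lambda^4$, and to find guides for Lipschitz estimates sharper than products of spectral norms.

\appendices

\section{Proof of Theorem \ref{thm:iter}}\label{app:iter}

We first bound the number of points in one ball that lie outside one another's enlarged neighborhoods.

\begin{lemma}\label{lem:pack}
Let $C$ and $u$ be given by Eqs.~\eqref{eq:param} and \eqref{eq:u}. If $p_1,\dots,p_k\in B(q,\rho)$ and $p_i-p_{i'}\notin C$ for $i\ne i'$, then $k\le2e^{4u}$.
\end{lemma}
\begin{proof}
Let $Z$ be a centered Gaussian vector with covariance $s^2I$, where
\[
s^2=\frac{H+2}{2\theta^2}=\frac{\tau^2}{8(H+2)} .
\]
Then $\E\,\Phi(2Z)=\E_\mu e^{2\theta^2s^2\norm v^2}\le e^{H+2}$. Markov's inequality gives $\Pr(Z\in C/2)\ge1-e^{-2}\ge1/2$.

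Let $\norm h\le\rho$. A change of variables and the symmetry of $C$ give
\begin{align*}
\Pr(Z\in h+C/2)&=e^{-\frac{\norm h^2}{2s^2}}\,\E\left[\mathbf 1_{\{Z\in C/2\}}\cosh\frac{\ip Zh}{s^2}\right]\\
&\ge\tfrac12e^{-\rho^2/(2s^2)}=\tfrac12e^{-4u}.
\end{align*}
Since $C$ is convex and symmetric, $C/2-C/2=C$. The $k$ sets $p_i-q+C/2$ are therefore disjoint, and their probabilities add up to at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
Suppose that $p$ is evaluated before $p'$. Then $f(p)\ge\varepsilon$ and $p'\notin\mathcal U(p)$. In particular $\norm{p-p'}\ge\varepsilon/L$. As in \cite{LipVor}, the open balls of radius $\varepsilon/(2L)$ around the evaluated points are disjoint subsets of $\bar\Omega$, which gives Eq.~\eqref{eq:old}.

If $p$ and $p'$ belong to the same $X_j$, then also $p'-p\notin C_j$. By Lemma~\ref{lem:pack}, each of the $Q$ sets $X_j$ contains at most $2e^{4u}$ evaluated points.
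\end{proof}

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

The compression step is a standard greedy argument \cite{Pisier,Herding}. We prove the form that we need. It will be applied to the kernels $e^{-c\norm{x-y}^2}$ and $e^{\beta\ip xy}$, which are positive semidefinite for $c,\beta\ge0$.

\begin{lemma}\label{lem:compress}
Let $\mathcal K$ be a positive semidefinite kernel on a set $\mathcal Z$, with $\mathcal K(z,z)\le\Lambda$ for all $z$. Let $\alpha$ be a distribution on $\mathcal Z$ with $k$ atoms, and let $m\ge1$. With $O(k(k+m))$ operations and kernel evaluations, one can select atoms $z_1,\dots,z_m$, with repetitions allowed, such that
\[
\sup_{h\in\mathcal Z}\left|\frac1m\sum_{i=1}^m\mathcal K(z_i,h)-\E_{z\sim\alpha}\mathcal K(z,h)\right|\le\frac{3\Lambda}{\sqrt m}.
\]
\end{lemma}
\begin{proof}
Write $\mathcal K(z,h)=\ip{\xi(z)}{\xi(h)}$ in a Hilbert space. Let $\bar\xi=\E_\alpha\xi(z)$ and $w_i=\sum_{i'\le i}(\xi(z_{i'})-\bar\xi)$. At step $i$, call $\ip{w_{i-1}}{\xi(z)-\bar\xi}$ the score of the atom $z$. The scores have mean zero under $\alpha$, so one of them is nonpositive.

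Select as $z_i$ any atom with score at most $\Lambda$. Then $\norm{w_i}^2\le\norm{w_{i-1}}^2+2\Lambda+4\Lambda$, so $\norm{w_m}^2\le6\Lambda m$. The error at $h$ equals $|\ip{w_m}{\xi(h)}|/m\le\sqrt6\,\Lambda/\sqrt m$.

The Gram matrix of the vectors $\xi(z)-\bar\xi$ takes $O(k^2)$ operations and kernel evaluations. Each step adds one of its rows to the vector of scores.
\end{proof}

The next lemma shows that the points of Algorithm~\ref{alg:main} form a cover. These points do not depend on the values of $f$.

\begin{lemma}\label{lem:cover}
Let $Y_0,\dots,Y_T$ be the lists generated for the index $j$. Every $x\in X_j$ lies in $y+C_j$ for some $y\in Y_0\cup\dots\cup Y_{T-1}$.
\end{lemma}
\begin{proof}
Suppose that some $x\in X_j$ does not, and consider
\[
\Psi_t=\frac1{|Y_t|}\sum_{y\in Y_t}e^{-c\norm{y-x}^2}\le1 ,
\]
where entries are counted with multiplicity. Since $c\rho^2=u$, we have $\Psi_0\ge e^{-u}$.

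Let $t<T$ and $y\in Y_t$. Note that $2c\tau=\theta$ and $c\tau^2=H+2$. For $\norm v\le1$, Eq.~\eqref{eq:proj} gives
\[
e^{-c\norm{\Pi_j(y-\tau v)-x}^2}\ge e^{-c\norm{y-x}^2}\,e^{\theta\ip v{y-x}-(H+2)} .
\]
We have $y-x\notin C_j$ and $\norm{y-x}\le2\rho$. By Eq.~\eqref{eq:list}, the mean of the last factor under $\tilde\mu_j$ is at least
\[
(e^{H+4}-1)e^{-(H+2)}\ge e^2-e^{-2}>7 .
\]
Compression changes the average of the kernel at $x$ by at most $3/\sqrt m\le3e^{-u}$. Hence $\Psi_{t+1}\ge7\Psi_t-3e^{-u}$.

By induction, $\Psi_t\ge4^te^{-u}$ for all $t\le T$. As $T\ge u>0$, this yields $\Psi_T>1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The points generated for the index $j$ lie in $X_j\subset\Omega$, so any returned counter-example is valid. If none is returned, Lemma~\ref{lem:cover} and Proposition~\ref{prop:local} show that $f>0$ on every $X_j$, and hence on $\Omega$.

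For each $j$, the number of evaluations is at most
\[
1+(T-1)m\le1+u+ue^{2u}\le(1+u)e^{2u}\le e^{3u}.
\]
Each of the $T$ rounds projects at most $km$ points and compresses a distribution with at most $km$ atoms. This gives the bound on the operations.
\end{proof}

\section{Proof of Theorem \ref{thm:guide}}\label{app:guide}

We begin by expressing the increments of $f$ through the map $M$. The essential fact is that the slopes of a layer move by a bounded amount in the Euclidean norm, however wide the layer is.

\begin{lemma}\label{lem:incr}
Let $x,y\in B(q,\rho)$. For each $l$ with $\pi_l>0$ there is a tuple $d_l=(d_l^1,\dots,d_l^K)$, with all entries in $[-1,1]$, such that
\begin{gather}
f(y)-f(x)=\hat L\sum_{l:\,\pi_l>0}\pi_l\ip{M(d_l)}{y-x},\label{eq:incr}\\
\norm{d_l^l}\le1,\qquad \norm{d_l^j-\sigma^j(q)}\le\pi_jA\rho\quad(j\ne l).\label{eq:close}
\end{gather}
\end{lemma}
\begin{proof}
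Let $D_j=\diag\sigma^j$. By the chain rule,
\[
f(x)=D_K(x)W^K\cdots D_1(x)W^1e_r .
\]
Change $x$ into $y$ one layer at a time, starting with the first. This writes $f(y)-f(x)$ as the sum over $l$ of
\begin{equation}\label{eq:term}
D_K(x)W^K\cdots D_{l+1}(x)W^{l+1}\bigl(D_l(y)-D_l(x)\bigr)\alpha^l,
\end{equation}
where $\alpha^l=W^lD_{l-1}(y)W^{l-1}\cdots D_1(y)W^1e_r$. Note that $\norm{\alpha^l}\le GP_l/P_K$. The terms with $a_l=0$ vanish, so fix $l$ with $a_l>0$. We define $d_l^j$ in three cases.

For $j>l$, let $d_l^j=\sigma^j(x)$.

For $j=l$, Eq.~\eqref{eq:act} provides numbers $c_i\in[-1,1]$ with
\[
\sigma_i^l(y)-\sigma_i^l(x)=a_lc_i\bigl(z^l_i(y)-z^l_i(x)\bigr).
\]
Let $d^l_l$ have the entries $c_i\alpha^l_iP_K/(GP_l)$. Then $\norm{d_l^l}\le1$ and
\[
\bigl(D_l(y)-D_l(x)\bigr)\alpha^l=\frac{a_lGP_l}{P_K}\diag(d_l^l)\bigl(z^l(y)-z^l(x)\bigr).
\]

For $j<l$, let
\[
d_l^j=\int_0^1(\varphi^j)'\bigl((1-s)z^j(x)+sz^j(y)\bigr)\,ds .
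\]
Then $o^j(y)-o^j(x)=\diag(d_l^j)(z^j(y)-z^j(x))$, and therefore
\[
z^l(y)-z^l(x)=W^l\diag(d_l^{l-1})\cdots\diag(d_l^1)W^1(y-x).
\]

After these substitutions, the term \eqref{eq:term} becomes $a_lGP_l\ip{M(d_l)}{y-x}$. Since $a_lGP_l=\hat L\pi_l$, Eq.~\eqref{eq:incr} follows.

Finally, $z^j$ is $P_j$-Lipschitz. Thus every point $z$ of the segment from $z^j(x)$ to $z^j(y)$ satisfies $\norm{z-z^j(q)}\le P_j\rho$. Applying Eq.~\eqref{eq:act} to each coordinate gives
\[
\norm{(\varphi^j)'(z)-\sigma^j(q)}\le a_jP_j\rho=\pi_jA\rho .
\]
For $j\neq l$, the vector $d_l^j$ is an average of such vectors $(\varphi^j)'(z)$. This proves Eq.~\eqref{eq:close}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guide}]
The ball in Lemma~\ref{lem:incr} is arbitrary and $\norm{M(d_l)}\le1$, so $f$ is $\hat L$-Lipschitz. The law $\mu_q$ is finitely supported in $B(0,1)$. It is symmetric because, given $l$, replacing $S^l$ by $-S^l$ preserves the law of $S$ and changes the sign of $M(S)$.

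\emph{The distribution $\nu$.} Let $x,y\in B(q,\rho)$. We may assume that $f(y)>f(x)$. Choose $l$ with probability $\pi_l$. Given $l$, draw independent signs such that $S^j$ has mean $t_jd_l^j$ for every $j$, including $j=l$. Let $\nu$ be the law of $M(S)$.

By multilinearity and independence,
\[
\E_\nu v=\bar t\sum_l\pi_lM(d_l),\qquad \bar t=\prod_j\frac1{1+\pi_j/2}\ge e^{-1/2}>\frac12 .
\]
Eq.~\eqref{eq:incr} now reads $f(y)-f(x)=(\hat L/\bar t)\,\E_\nu\ip v{y-x}$. Both sides are positive, so Eq.~\eqref{eq:guide} holds.

\emph{The relative entropy.} Relative entropy does not increase under a map, so it suffices to compare the two laws of $(l,S)$. The index $l$ has the same law in both. Given $l$, the relative entropy is a sum over the neurons.

Consider a sign with mean $b'$ and a reference sign with mean $b\in(-1,1)$. The inequality $\log s\le s-1$ bounds their relative entropy by $(b'-b)^2/(1-b^2)$. Hence layer $l$ contributes at most $t_l^2\norm{d_l^l}^2\le1$.

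For a layer $j\ne l$ with $\pi_j>0$, we have $|b|\le t_j$ and $t_j^{-2}-1\ge\pi_j$. By Eq.~\eqref{eq:close}, this layer contributes at most
\[
\frac{t_j^2\,\norm{d_l^j-\sigma^j(q)}^2}{1-t_j^2}\le\frac{(\pi_jA\rho)^2}{\pi_j}=\pi_jA^2\rho^2 .
\]
A layer with $\pi_j=0$ has $d_l^j=\sigma^j(q)$ and contributes nothing. Altogether,
\[
\KL(\nu\|\mu_q)\le1+A^2\rho^2\sum_l\pi_l(1-\pi_l).
\]
This is at most $1+A^2\rho^2$, and it equals $1$ if only one $a_l$ is nonzero.

\emph{The list.} Put $\beta=2\theta\rho=4(H+2)\rho/\tau$. If $\rho\ge\tau$, then $\beta\le4u$. If $\rho<\tau$, then $A\rho<\varepsilon/(2G)\le1/2$, so $H\le2$ and $\beta\le16$. In either case, $\beta\le4u+16$.

For two distributions on the unit ball of a Euclidean space, let
\[
\delta(\alpha,\alpha')=\sup_{\norm h\le1}\left|\E_\alpha e^{\beta\ip vh}-\E_{\alpha'}e^{\beta\ip vh}\right| .
\]
Eq.~\eqref{eq:list} asks for $\delta(\tilde\mu,\mu_q)\le1$. Applying a linear map $U$ with $\norm U\le1$ to both distributions does not increase $\delta$, because $\ip{Uv}h=\ip v{U^\top h}$. By averaging, the same is true when $U$ is random and independent of $v$.

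Fix $l$ with $\pi_l>0$. The vector $M(S)$ is obtained from the scalar $1$ by a sequence of such maps. For $j=K,\dots,1$, one multiplies each coordinate in turn by its sign $S_i^j$, and then applies $(W^j)^\top/\norm{W^j}$. We apply the same sequence to a list. Each sign at most doubles the number of atoms. After each sign, we compress to
\[
m'=\lceil9|g|^2e^{2\beta}\rceil
\]
atoms by Lemma~\ref{lem:compress}, with the kernel $e^{\beta\ip vh}$ on the unit ball and $\Lambda=e^\beta$.

Each compression adds at most $1/|g|$ to the error $\delta$, and there are at most $|g|$ neurons. The final list is thus within distance $1$ of the conditional law of $M(S)$ given $l$. Mixing these lists with the weights $\pi_l$ gives the required $\tilde\mu$. It has at most $Km'$ atoms, and its construction takes $e^{O(u)}|g|^{O(1)}$ operations.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

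We reduce from the following gap version of Max-Cut, with constants $\Delta$ and $\gamma>0$. The input is a graph with $n$ vertices, edge set $E$ and maximum degree at most $\Delta$, together with an integer $k$ such that $\gamma n\le k\le|E|$. The task is to distinguish a maximum cut of size at least $k$ from one of size at most $k-\gamma n$.

We use two standard facts, valid for suitable $\Delta$ and $\gamma$. Under Gap-ETH, this problem has no algorithm with time $2^{o(n)}$. This follows from the linear-size, gap-preserving reductions from Max-3SAT to bounded-degree Max-Cut \cite{PY,BK}. Under ETH, it has no algorithm with time $2^{O(n^{1-\eta})}$ for any $\eta>0$. This follows from the same reductions, preceded by the sparsification lemma \cite{IPZ} and the PCP theorem with quasi-linear length \cite{DinurPCP}.

\begin{lemma}\label{lem:red}
For large $n$, one can construct in polynomial time a rational tanh network $g(t,x)$ on $[0,1]\times[0,1]^n$ and a rational $\varepsilon\in(0,G]$ such that $f=\partial g/\partial t$ has the following properties.
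\begin{enumerate}
\item If the maximum cut is at least $k$, then $f$ takes a negative value.
\item If it is at most $k-\gamma n$, then $f\ge\varepsilon$ everywhere.
\end{enumerate}
This can be done with two hidden layers and $\lambda=O(n^{1/4})$, or with one hidden layer and $\lambda=O(n^{1/2})$.
\end{lemma}
\begin{proof}
Here $R=\sqrt{n+1}/2$. Implied constants depend only on $\Delta$ and $\gamma$, and all error terms are uniform on the cube. We have $|E|\le\Delta n/2$, and the linear map $x\mapsto(x_i-x_j)_{ij\in E}$ has norm at most $\sqrt{2\Delta}$.

Let $\psi$ be even and convex on $[-1,1]$, with $\psi(0)=0$. A convex function on a cube attains its maximum at a vertex, so
\begin{equation}\label{eq:cut}
\max_{x\in[0,1]^n}\sum_{ij\in E}\psi(x_i-x_j)=\psi(1)\cdot\text{(maximum cut)} .
\end{equation}

\emph{Two hidden layers.} Let $s=1/\lceil n^{1/4}\rceil$. The first hidden layer consists of the neuron $o_0=\tanh(st)$ and, for each edge, the two neurons
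\[
o^\pm_{ij}=\tanh\bigl(1\pm s(x_i-x_j)\bigr).
\]
Put $\omega=-\tanh''(1)>0$ and $\zeta=1+\omega\Delta/2$. By Taylor's formula,
\[
h(x):=\frac1{ns^2}\sum_{ij\in E}\bigl(2\tanh1-o^+_{ij}-o^-_{ij}\bigr)=h_0(x)+O(s^2),
\]
where $h_0(x)=\frac\omega n\sum_{ij\in E}(x_i-x_j)^2\in[0,\zeta-1]$.

Let $h_*=\omega(k/n-\gamma/2)\in[0,\zeta-1]$ and $c=\sech^2(h_*-\zeta)$. Complete the network with two further neurons and a linear output:
\[
g=c\tanh(o_0)-\tanh\bigl(o_0+h(x)-\zeta\bigr).
\]
Since $0\le o_0\le s$, differentiation gives
\[
\frac fs=\sech^2(h_*-\zeta)-\sech^2\bigl(h_0(x)-\zeta\bigr)+O(s).
\]
Rounding $c$ and the bias of the last hidden neuron to within $1/n$ makes the network rational and preserves this estimate.

On $[-\zeta,-1]$, the derivative of $\sech^2$ is at least some constant $c_0>0$. By Eq.~\eqref{eq:cut}, $\max h_0\ge h_*+\omega\gamma/2$ in the first case of the lemma, and $\max h_0\le h_*-\omega\gamma/2$ in the second. Both properties therefore hold for large $n$ with $\varepsilon=c_1s$, where $c_1$ is a fixed positive rational below $\min\{1,c_0\omega\gamma/2\}$.

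It remains to estimate $\lambda$. The column of $W^1$ for the input $t$ has norm $s$, and $\norm{W^1}=O(s)$. The squared Frobenius norm of $W^2$ is $2+2|E|/(n^2s^4)=O(1)$, and $\norm{W^3}=O(1)$. Both $\norm{W^2}$ and $\norm{W^3}$ are at least $1$. Hence $s\le G=O(s)$ and $A=O(s)$, so that
\[
\lambda=GAR/\varepsilon=O(s\sqrt n)=O(n^{1/4}).
\]

\emph{One hidden layer.} Let $\psi(z)=\tanh^2(z/2)$. This function is convex on $[-1,1]$, because
\[
(\tanh^2)''=2(1-\tanh^2)(1-3\tanh^2)
\]
and $\tanh^2(1/2)<1/3$. Let $c\in[0,1]$ be a rational number within $1/n$ of $\psi(1)(k-\gamma n/2)/|E|$. Using two separate neurons for each edge, define
\[
g=\frac1n\sum_{ij\in E}\left[\tanh\left(\frac tn+\frac{x_i-x_j}2\right)-(1-c)\tanh\frac tn\right].
\]
Then
\[
nf=\psi(1)\left(\frac kn-\frac\gamma2\right)-\frac1n\sum_{ij\in E}\psi(x_i-x_j)+O(1/n).
\]
By Eq.~\eqref{eq:cut}, both properties hold for large $n$ with $\varepsilon=c_1/n$, where $c_1$ is now a fixed positive rational below $\psi(1)\gamma/2$.

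The column of $W^1$ for $t$ has norm $\sqrt{2|E|}/n$, and $\sqrt{|E|}/n\le\norm{W^2}\le\sqrt{2|E|}/n$. Thus $\gamma/n\le G\le\Delta/n$. Also $A\le\norm{W^1}=O(1)$. It follows that $\lambda=O(\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In the first case of Lemma~\ref{lem:red}, a correct algorithm cannot certify positivity. In the second, it cannot return a counter-example. Its answer therefore solves the gap problem.

We have $\lambda^4=O(n)$ for two hidden layers and $\lambda^2=O(n)$ for one. The running times in the theorem would thus solve the gap problem in time $2^{o(n)}$, or in time $2^{O(n^{1-\eta'})}$ for some $\eta'>0$. This contradicts Gap-ETH or ETH, respectively.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Liu} X. Liu, X. Han, N. Zhang, and Q. Liu, ``Certified monotonic neural networks,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{LipVor} A. Polo-Molina, D. Alfaya, and J. Portela, ``A mathematical certification for positivity conditions in neural networks with applications to partial monotonicity and trustworthy AI,'' arXiv:2406.08525, 2024.

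\bibitem{Nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004, Thm.~1.1.2.

\bibitem{HJL} P. Hansen, B. Jaumard, and S.-H. Lu, ``On the number of iterations of Piyavskii's global optimization algorithm,'' \emph{Math. Oper. Res.}, vol.~16, no.~2, 1991.

\bibitem{BCG} F. Bachoc, T. Cesari, and S. Gerchinovitz, ``Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates,'' in \emph{Proc. NeurIPS}, 2021.

\bibitem{Zhao} R. Zhao, ``The instance-dependent price of certified Lipschitz optimization,'' arXiv:2612.00986, 2026.

\bibitem{Singla} S. Singla and S. Feizi, ``Second-order provable defenses against adversarial attacks,'' in \emph{Proc. ICML}, 2020.

\bibitem{Entesari} T. Entesari and M. Fazlyab, ``Hierarchical end-to-end Taylor bounds for complete neural network verification,'' arXiv:2605.10621, 2026.

\bibitem{Li} W. Li \emph{et al.}, ``Exact and asymptotically complete robust verification of neural networks via Ising solvers,'' arXiv:2603.00408, 2026.

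\bibitem{Wurm} A. Wurm, ``Security properties of neural networks as decision problems,'' arXiv:2609.39768, 2026.

\bibitem{Froese} V. Froese, M. Grillo, C. Hertrich, and M. Stargalla, ``Parameterized hardness of zonotope containment and neural network verification,'' in \emph{Proc. ICLR}, 2026; arXiv:2509.22849.

\bibitem{Eldan} R. Eldan, ``Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations,'' \emph{Geom. Funct. Anal.}, vol.~28, 2018.

\bibitem{Vardi} G. Vardi, O. Shamir, and N. Srebro, ``The sample complexity of one-hidden-layer neural networks,'' in \emph{Proc. NeurIPS}, 2022.

\bibitem{Catoni} O. Catoni and I. Giulini, ``Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression,'' arXiv:1712.02747, 2017.

\bibitem{Zhivotovskiy} N. Zhivotovskiy, ``Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle,'' \emph{Electron. J. Probab.}, vol.~29, 2024.

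\bibitem{Neyshabur} B. Neyshabur, S. Bhojanapalli, and N. Srebro, ``A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks,'' in \emph{Proc. ICLR}, 2018.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{PTJ} A. Pajor and N. Tomczak-Jaegermann, ``Subspaces of small codimension of finite-dimensional Banach spaces,'' \emph{Proc. Amer. Math. Soc.}, vol.~97, 1986.

\bibitem{Novikoff} A. B. J. Novikoff, ``On convergence proofs on perceptrons,'' in \emph{Proc. Symp. Mathematical Theory of Automata}, 1962.

\bibitem{Pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{Herding} Y. Chen, M. Welling, and A. Smola, ``Super-samples from kernel herding,'' in \emph{Proc. UAI}, 2010.

\bibitem{Barman} S. Barman, ``Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem,'' in \emph{Proc. STOC}, 2015.

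\bibitem{BH} F. G. S. L. Brand\~ao and A. W. Harrow, ``Estimating operator norms using covering nets,'' arXiv:1509.05065, 2015.

\bibitem{Bernasconi} M. Bernasconi, M. Castiglioni, A. Celli, and G. Farina, ``A unifying framework for quasi-polynomial optimization of fixed-degree polynomials,'' arXiv:2607.25693, 2026.

\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol.~63, 2001.

\bibitem{DinurGap} I. Dinur, ``Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover,'' ECCC Report TR16-128, 2016.

\bibitem{MR} P. Manurangsi and P. Raghavendra, ``A birthday repetition theorem and complexity of approximating dense CSPs,'' in \emph{Proc. ICALP}, 2017.

\bibitem{PY} C. H. Papadimitriou and M. Yannakakis, ``Optimization, approximation, and complexity classes,'' \emph{J. Comput. Syst. Sci.}, vol.~43, 1991.

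\bibitem{BK} P. Berman and M. Karpinski, ``On some tighter inapproximability results,'' in \emph{Proc. ICALP}, 1999.

\bibitem{DinurPCP} I. Dinur, ``The PCP theorem by gap amplification,'' \emph{J. ACM}, vol.~54, no.~3, 2007.

\end{thebibliography}
\end{document}
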